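# Asymptotically minimax robust estimators in semi-functional partial linear regression with adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente and Vahnovan (2017) found the limit law of a robust estimator of the regression parameter in the semi-functional partial linear model, for samples without outliers. We study a modified estimator when an adversary who has seen the sample replaces $m\asymp n^\gamma$ observations, curves included, with $0\le\gamma<1$. Suppose that balls of radius $r$ have probability at least a multiple of $r^D$, and that the Hölder exponents of the two nonparametric components add up to $s$. If $D<s/\min(1/2,1-\gamma)$ then, under regularity conditions, the estimator has a first-order expansion in which the outliers act only through a bounded influence function. For symmetric errors, integrable covariate errors and a regular error density, this gives the exact asymptotic minimax risk of over- or undershooting when $\gamma=1/2$, and the exact minimax bias when $\gamma>1/2$. Both are the same as when the nonparametric components are known. For Gaussian errors, Hölder exponents at most one and a matching upper small-ball bound, no estimator has such an expansion unless $D$ satisfies the inequality above.

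**Keywords:** Adversarial contamination; Functional data; Influence function; Partial linear models.

## 1. Introduction

The semi-functional partial linear model of Aneiros-Pérez and Vieu [1] explains a scalar response by a vector, which enters linearly, and a curve, which enters nonparametrically. We write it as

$$Y=\beta^\top Z+g(X)+\epsilon,\qquad Z=\phi(X)+u. \tag{1}$$

Here $Z\in\mathbb R^p$, the curve $X$ lies in a separable semi-metric space $(\mathcal H,d)$, and $\epsilon$ is independent of $(u,X)$.

Extending Bianco and Boente [3], Boente and Vahnovan [4] combined local M-smoothers with robust regression. Their Theorem 3.2 gives root-$n$ asymptotic normality of the resulting estimator of $\beta$. It assumes that $u$ is independent of $X$, that the errors are symmetric, and that $g$ and $\phi$ are Hölder of order $\eta$. When balls of radius $r$ have probability of order $r^D$, its bandwidth conditions require $D<2\eta$. The theorem concerns samples drawn from the model, so it does not describe the effect of outliers.

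For clean data and Euclidean covariates, it is known that the natural threshold is $D<4\eta$. See Robins et al. [14,15] and Newey and Robins [12], and, for pairwise difference estimators, Honoré and Powell [9] and Cattaneo et al. [5]. We do not claim this threshold as new. Non-Gaussian $u$ permits higher-order corrections, as in Jin et al. [11].

For contaminated data, Huber [10] and Rieder [13] found minimax estimators in parametric models. Shen [17] and Hable et al. [8] studied optimal robust influence functions in semiparametric models. Čížek and Čížková [6] studied the breakdown point of double machine learning.

An influence function need not describe the effect of outliers on a smoothing-based estimator. If $D\ge2\eta$, a bandwidth with $nh^{4\eta}\to0$ leaves $o(\sqrt n)$ curves in each ball, so $\sqrt n$ outliers can take over whole neighbourhoods. Moreover, one outlying curve can be close to many observed curves that were chosen for their errors.

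We construct an estimator for which the influence function does describe this effect, including the constant (Theorem 3.1). Without outliers, it has the limit law of [4, Theorem 3.2] under weaker assumptions. With suitable scores, and under symmetry and regularity conditions, it comes arbitrarily close to the asymptotic minimax risk over all estimators (Theorem 3.2). To our knowledge, neither this expansion under adversarial contamination nor these exact risks were available for partial linear models with such rough components.

Section 2 defines the estimator, Section 3 states the results, and the Appendix contains the proofs. The tuning constants are chosen for the theory, and no numerical study is included.

## 2. The robust estimators

Let $O_i=(Y_i,Z_i,X_i)$, $1\le i\le n$, be independent copies of (1). We observe $O_1^*,\dots,O_n^*$, where $O_i^*=O_i$ outside a set $\mathcal O$ of at most $m=m_n$ indices. The set $\mathcal O$ and the replacements in $\mathbb R^{p+1}\times\mathcal H$ may depend on the parameters and on the whole clean sample. Put

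$$\delta_n=n^{-1/2}+m/n .$$

In this section everything is computed from the observed data, and we omit the stars. Ties are broken by index.

Choose score functions $W:\mathbb R^p\to\mathbb R^{p\times J}$ and $\psi:\mathbb R\to\mathbb R^J$. The choice in [4] is $J=1$, $W(v)=w_2(\|v\|)v$ and $\psi=\psi_1$. Set

$$q=\ln\ln n,\quad \tau=(\ln n)^{-3},\quad \omega(v)=\frac1{1+\|v\|},\quad \lambda(v)=\min\Big\{1,\Big(2-\frac{\|v\|}{\ln n}\Big)_+\Big\}.$$

Given a scale $\tilde\sigma$, define

$$f(v,e)=\lambda(v)\big(1,\;W(v),\;\psi(e/\tilde\sigma),\;W(v)\psi(e/\tilde\sigma)\big),\qquad \Gamma(z_0,z_1,z_2,z_3)=z_0z_3-z_1z_2 .$$

For probability weights $\pi_i$, the quadratic map $\Gamma$ produces a weighted covariance:

$$\Gamma\Big(\sum_i\pi_if(v_i,e_i)\Big)=\frac12\sum_{i,l}\pi_i\pi_l\lambda(v_i)\lambda(v_l)\{W(v_i)-W(v_l)\}\{\psi(e_i/\tilde\sigma)-\psi(e_l/\tilde\sigma)\}. \tag{2}$$

Local covariances have small bias, but they overreact to concentrated outliers. For example, let two scores take the four values $(\pm1,\pm1)$ equally often. Move a mass $\varepsilon$ from $(1,1)$ to $(1,-1)$ and $(-1,1)$, in equal parts. The covariance changes by $2\varepsilon+\varepsilon^2$, whereas the influence function predicts $2\varepsilon$. The local fraction $\varepsilon$ can be $1/4$ however small $m/n$ is. We therefore expand the covariance around a pilot value, as for second-order influence functions [14], and clip its quadratic part.

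**Step 1.** Draw a uniformly random set $I$ of $\ell$ indices, independently of the data and of the contamination. From $I$, remove the pair with the closest curves, and repeat until $\lfloor\ell/4\rfloor$ pairs have been removed. Let $\tilde\beta$ minimize

$$\sum_{\text{pairs }(i,j)}\omega(Z_i-Z_j)\,\varrho\{Y_i-Y_j-b^\top(Z_i-Z_j)\},\qquad \varrho'=\arctan .$$

Let $\tilde\sigma>0$ be a scale estimate computed from the observations in $I$. A constant is allowed.

**Step 2.** For $x\in\mathcal H$, let $\bar x$ be the nearest curve indexed by $I$. Let $\mathcal N(x)\subset I$ index the $\lceil\sqrt\ell\,\rceil$ curves nearest to $\bar x$. Define $\tilde\phi(x)$ and $\tilde g(x)$ by

$$\sum_{i\in\mathcal N(x)}\arctan\{Z_{ik}-\tilde\phi_k(x)\}=0\quad(k\le p),\qquad \sum_{i\in\mathcal N(x)}\omega(Z_i)\arctan\{Y_i-\tilde\beta^\top Z_i-\tilde g(x)\}=0 .$$

Put $f_i(x,b)=f(Z_i-\tilde\phi(x),\,Y_i-b^\top Z_i-\tilde g(x))$, and let $\tilde\mu(x)$ be the average of $f_i(x,\tilde\beta)$ over $\mathcal N(x)$.

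**Step 3.** Using all $n$ observations and a bandwidth $h$, set

$$K_{ij}=\{1+d(X_i,X_j)/h\}^{-q},\qquad P_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad n_j=\sum_iP_{ij},\qquad \pi_{ij}=\frac{P_{ij}}{n_j}. \tag{3}$$

Let $F_j(b)=\sum_i\pi_{ij}f_i(X_j,b)$ and $\tilde\mu_j=\tilde\mu(X_j)$. Let $\Pi$ be the Euclidean projection onto the ball of radius $\tau$ about zero, and define

$$T(b)=\frac1n\sum_{j=1}^n n_j\Big\{\Gamma'(\tilde\mu_j)F_j(b)-\Gamma(\tilde\mu_j)+\Gamma\big(\Pi[F_j(b)-\tilde\mu_j]\big)\Big\}. \tag{4}$$

The estimator $\hat\beta$ minimizes $\|T(b)\|$ over $\|b-\tilde\beta\|\le\tau$.

When the projection is inactive, the expression in braces equals $\Gamma(F_j(b))$. Drawing a small subsample that is likely to be clean is a classical device [16], and kernels with polynomial tails appear in [7]. Here the tails bound the total weight that one curve can receive, in any semi-metric space.

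## 3. Asymptotic results

The law of $(X,u,\epsilon)$ is fixed, and $\nu_x$ denotes the law of $u$ given $X=x$. The parameters $(\beta,g,\phi)$ and the contamination may vary with $n$, subject to the assumptions below with fixed constants. The results are therefore uniform over them. We write $B(x,r)$ for a closed ball and $c,C$ for positive constants.

### 3.1. Consistency

**H1** There is a set $\mathcal S\subset\mathcal H$ with $\Pr(X\in\mathcal S)=1$ and $\Pr\{X\in B(x,r)\}\ge c_0r^D$ for all $x\in\mathcal S$ and $0<r\le1$.

**H2** There are $L,\eta_0,\eta_1>0$ such that, for $x,x'\in\mathcal S$,

$$|g(x)-g(x')|\le Ld(x,x')^{\eta_0},\qquad \|\phi(x)\|\le L,\qquad \|\phi(x)-\phi(x')\|\le Ld(x,x')^{\eta_1}.$$

Also, $|\int k\,d\nu_x-\int k\,d\nu_{x'}|\le Ld(x,x')^{\eta_1}$ for every 1-Lipschitz function $k$ with $|k|\le1$. Put $s=\eta_0+\eta_1$.

**H3** (a) $\mathrm E\arctan\epsilon=0$, and $\int\arctan v_k\,d\nu_x(v)=0$ for all $k\le p$ and $x\in\mathcal S$. (b) $\inf_{x\in\mathcal S,\|a\|=1}\iint\min\{1,|a^\top(v-v')|\}\,d\nu_x(v)\,d\nu_x(v')>0$.

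**H4** $W$ is bounded and Lipschitz. The function $\psi$ is bounded and differentiable, $\psi'$ is bounded and Lipschitz, and $t\psi'(t)$ is bounded.

**H5** $\ln\ell/\ln\ln n\to\infty$ and $\ell\delta_n\to0$. On clean data, $\tilde\sigma\to\sigma_0\in(0,\infty)$ in probability.

Condition H3(a) fixes the location of the errors and does not require symmetry. Let $\mu(x)=\mathrm E\{f(u,\epsilon)\mid X=x\}$, with $\tilde\sigma$ held fixed.

**Proposition 3.1.** *Under H1–H5 there is $c>0$ such that, with probability tending to one, $I\cap\mathcal O=\emptyset$ and each of the following is at most $\ell^{-c}$:*

$$\|\tilde\beta-\beta\|,\qquad \sup_{x\in\mathcal S}d(x,\bar x),\qquad \sup_{x\in\mathcal H}\big\{\|\tilde\phi(x)-\phi(\bar x)\|+|\tilde g(x)-g(\bar x)|+\|\tilde\mu(x)-\mu(\bar x)\|\big\}.$$

### 3.2. Asymptotic distribution

Write $\bar W(x)=\int W\,d\nu_x$ and

$$\Psi(x,v,e)=\{W(v)-\bar W(x)\}\{\psi(e/\sigma_0)-\mathrm E\psi(\epsilon/\sigma_0)\},\qquad A=\sigma_0^{-1}\mathrm E\big[\{W(u)-\bar W(X)\}\psi'(\epsilon/\sigma_0)u^\top\big].$$

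**N1** Either $\mathrm E\|u\|<\infty$, or else $W$ is odd, every $\nu_x$ is symmetric about zero and $\mathrm E\|W(u)\|\|u\|<\infty$. The matrix $A$ is nonsingular.

**N2** $nh^D\ge\ell$, and $h^s\le n^{-c}\delta_n$ for some $c>0$ and all large $n$.

The influence function is $\mathrm{IF}=A^{-1}\Psi$. Put $\mathrm{IF}_i=\mathrm{IF}(X_i,u_i,\epsilon_i)$. Let $\mathcal K$ be the closed convex hull of the range of $\mathrm{IF}$ on $\mathcal S\times\mathbb R^{p+1}$. It is bounded and contains zero.

**Theorem 3.1.** *Under H1–H5, N1 and N2,*

$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\mathrm{IF}_i+\frac1n\sum_{i\in\mathcal O}(\xi_i^*-\xi_i)+o_{\mathbb P}(\delta_n), \tag{5}$$

*where $\xi_i=\lambda(u_i)\mathrm{IF}_i\in\mathcal K$ and $\xi_i^*\in\mathcal K$. If $X_i^*\in\mathcal S$, one may take $\xi_i^*=\lambda(u_i^*)\mathrm{IF}(X_i^*,u_i^*,\epsilon_i^*)$, where $u_i^*$ and $\epsilon_i^*$ are the residuals of $O_i^*$ in (1). In particular, for every $w\in\mathbb R^p$,*

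$$\Big|w^\top(\hat\beta-\beta)-\frac1n\sum_{i=1}^nw^\top\mathrm{IF}_i\Big|\le\frac{|\mathcal O|}{n}\big(\sup w^\top\mathrm{IF}-\inf w^\top\mathrm{IF}\big)+o_{\mathbb P}(\delta_n). \tag{6}$$

The central limit theorem now gives the following.

**Corollary 3.1.** *If also $m=o(\sqrt n)$, then $\sqrt n(\hat\beta-\beta)$ converges in law to $N(0,\mathrm E\,\mathrm{IF}_1\mathrm{IF}_1^\top)$.*

**Remark 3.1.** Take $\ell=\lceil e^{\sqrt{\ln n}}\rceil$ and $h=(\ell/n)^{1/D}$. This choice does not involve $m$ or $s$. It satisfies N2 and the conditions on $\ell$ in H5 whenever, for some $c>0$ and all large $n$,

$$m\le n^{1-c}\qquad\text{and}\qquad n^{-s/D}\le n^{-c}\delta_n. \tag{7}$$

For $m\asymp n^\gamma$ with $0\le\gamma<1$, this means $D<s/\min(1/2,1-\gamma)$.

The randomization in Step 1 can be removed. The median of $w^\top\hat\beta$ over all sets $I$ still satisfies (6), because by Markov's inequality a majority of the sets satisfy it with probability tending to one.

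**Remark 3.2.** The assumptions of [4, Theorem 3.2] imply ours with $m=0$, $\eta_0=\eta_1=\eta$, $D=2\eta$ and the tuning of Remark 3.1.

Indeed, write $\varphi$ for their small-ball function. Their entropy conditions force $\sqrt n\,\varphi(h_n)\to\infty$, and they assume $nh_n^{4\eta}\to0$. Taking $n=\lceil r^{-4\eta}\rceil$ gives $\Pr\{X\in B(x,r)\}\ge cr^{2\eta}$, which is H1. Their N4, with $\nu_x$ constant, gives H2. Their N1–N3, together with their symmetry assumptions, give H3, H4 and our N1. Their scale estimator can be applied to $I$.

With their scores, the covariance in Corollary 3.1 equals theirs. Thus $\hat\beta$, which is a different estimator from theirs, has their limit law for all $D<4\eta$ and in the presence of $o(\sqrt n)$ arbitrary outliers. Independence of $u$ and $X$ and a rate for the scale estimator are not needed. Neither is symmetry when $\mathrm E\|u\|<\infty$. As in [4], small-ball probabilities that decay faster than every power are excluded.

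### 3.3. Optimality

Fix $w\ne0$. Following Huber [10], define

$$\mathcal R_n(t)=\inf_{\hat\theta}\,\sup\,\max\big\{\Pr(\hat\theta-w^\top\beta\ge t),\ \Pr(\hat\theta-w^\top\beta\le-t)\big\}.$$

The infimum is over all possibly randomized estimators, which may depend on the law of $(X,u,\epsilon)$. The supremum is over $\beta$, over $(g,\phi)$ satisfying H2, and over all replacements of at most $m$ observations.

**N3** Every $\nu_x$ is symmetric about zero and $\mathrm E\|u\|<\infty$. The error $\epsilon$ has a symmetric, absolutely continuous density $p_\epsilon$ with $\int|p_\epsilon'|<\infty$.

Write $[t]_M=\max(-M,\min(t,M))$ and

$$\Lambda=-u\,p_\epsilon'(\epsilon)/p_\epsilon(\epsilon),\qquad \Lambda_\vartheta=\vartheta^\top\Lambda,\qquad \kappa_0=\min_{w^\top\vartheta=1}\mathrm E|\Lambda_\vartheta| .$$

By H3(b), $\kappa_0>0$.

**Theorem 3.2.** *Assume H1–H3, N3 and (7).*

*(a) Let $m/\sqrt n\to r\in(0,\infty)$ and $a>2r/\kappa_0$. For $w^\top\vartheta=1$, let $M(\vartheta)>0$ solve $\mathrm E(|\Lambda_\vartheta|-M)_+=2r/a$. Then, with $\Phi$ the standard normal distribution function,*

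$$\lim_{n\to\infty}\mathcal R_n(a/\sqrt n)=\Phi(-a\varsigma),\qquad \varsigma^2=\min_{w^\top\vartheta=1}\mathrm E\,[\Lambda_\vartheta]_{M(\vartheta)}^2 .$$

*(b) Let $m/\sqrt n\to\infty$. Then $\mathcal R_n(am/n)\to0$ if $a>2/\kappa_0$, and $\liminf\mathcal R_n(am/n)\ge1/2$ if $0<a<2/\kappa_0$.*

*The estimators of Section 2, with suitable scores, approach these risks arbitrarily closely. The lower bounds hold even when $g$ and $\phi$ are known to vanish.*

To first order, ignorance of $g$ and $\phi$ therefore costs nothing in robustness. For instance, if $u\sim N(0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2)$, the minimax bias in (b) is $\pi\sigma(w^\top\Sigma^{-1}w)^{1/2}\,m/n$.

The last result shows that the restriction on $D$ cannot be removed, even at the boundary.

**Proposition 3.2.** *Let $\eta_0,\eta_1\le1$. Assume H1, together with $\Pr\{X\in B(x,r)\}\le C_0r^D$ for $x\in\mathcal S$. Let $u\sim N(0,I_p)$ be independent of $X$, and let $\epsilon\sim N(0,1)$. Suppose that $m=o(n)$ and $\limsup n^{-s/D}/\delta_n>0$. Then no estimator $\hat\theta$, bounded centred function $H$ and constant $C_*$ satisfy*

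$$\Big|\hat\theta-\beta_1-\frac1n\sum_{i=1}^nH(X_i,u_i,\epsilon_i)\Big|\le C_*\frac{|\mathcal O|}{n}+o_{\mathbb P}(\delta_n) \tag{8}$$

*uniformly over $\beta$, over $(g,\phi)$ in H2, and over contaminations.*

In this Gaussian setting, with $m\asymp n^\gamma$, the expansion (5) is thus attainable if and only if $D<s/\min(1/2,1-\gamma)$.

## Appendix

Throughout, $n$ is large. Put $d_{ij}=d(X_i,X_j)$ and $\rho=hn^{4/q}$. The bound in part (c) below plays the role of Stone's lemma [19].

**Lemma A.1.** *For any $n$ points of $\mathcal H$, the weights (3) have the following properties.*

*(a) If $d_{ij}>\rho$, then $P_{ij}\le n^{-4}$ and $\pi_{ij}\le n^{-3}$.*

*(b) If $B(X_i,h)$ contains $k$ of the points, then $\pi_{ij}\le(\ln n)^2/k$ for all $j$.*

*(c) $n_j\le2(\ln n)^2$ for all $j$.*

*(d) Replace $m'$ points, obtaining weights $P^*$. Give the removed and the inserted points distinct labels, and extend both arrays by zeros. Then $\sum_{i,j}|P^*_{ij}-P_{ij}|\le10m'(\ln n)^2$.*

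**Proof.** (a) We have $K_{ij}\le(h/d_{ij})^q$, $\sum_lK_{il}\ge1$ and $n_j\ge P_{jj}\ge1/n$.

(b) If $d_{il}\le h$, then $2^{-q}\le K_{lj}/K_{ij}\le2^q$ for all $j$, so $P_{lj}\ge4^{-q}P_{ij}$. Sum over these $l$ and use $4^q\le(\ln n)^2$.

(c) Order the points by distance from $X_j$, and let $X_i$ have rank $k$. At least $k$ points $X_l$ satisfy $d_{il}\le2d_{ij}$, and hence $K_{il}\ge2^{-q}K_{ij}$. Therefore $P_{ij}\le2^q/k$, and $n_j\le2^q(1+\ln n)\le2(\ln n)^2$.

(d) For a retained row $i$, let $a_i$ be the mass of $P$ on the removed columns and $a_i^*$ the mass of $P^*$ on the inserted columns. The two rows are proportional on the retained columns, so their $\ell_1$ distance is $a_i+a_i^*+|a_i-a_i^*|$. By (c), these distances sum to at most $8m'(\ln n)^2$. The other rows contribute $2m'$. ∎

**Proof of Proposition 3.1.** Since $\Pr(I\cap\mathcal O\ne\emptyset)\le\ell m/n\to0$, it suffices to treat the estimates computed from the i.i.d. sample $(O_i)_{i\in I}$. By H1, $\mathcal S$ is covered by $Cr^{-D}$ balls of radius $r$ centred in $\mathcal S$. Together with H2, this shows that $\{\nu_x:x\in\mathcal S\}$ is tight.

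Condition on the curves in $I$. More than $\ell/2$ curves remain whenever a pair is chosen, so every chosen pair is at distance at most $C\ell^{-1/D}$. For such a pair, $V=Z_i-Z_j$ and $e=\epsilon_i-\epsilon_j+g(X_i)-g(X_j)$ are independent. Since $\epsilon_i-\epsilon_j$ is symmetric, $|\mathrm E\arctan e|\le C\ell^{-\eta_0/D}$. The gradient at $\beta$ of the averaged criterion is therefore $O_{\mathbb P}(\ell^{-\eta_0/D}+\ell^{-1/2})$.

On $\|b-\beta\|\le1$, its Hessian dominates the average of the bounded independent matrices

$$\omega(V)VV^\top/\{1+(|e|+\|V\|)^2\}.$$

By H2, H3(b) and tightness, their expectations are at least $cI_p$. Convexity gives $\|\tilde\beta-\beta\|=O_{\mathbb P}(\ell^{-\eta_0/D}+\ell^{-1/2})$.

Next take a cover of radius $r=\ell^{-1/(4D)}$. By Chernoff's inequality, with probability tending to one each of its balls contains at least $\lceil\sqrt\ell\,\rceil$ curves from $I$. Then $d(x,\bar x)\le2r$ on $\mathcal S$, and $d(X_i,\bar x)\le2r$ for all $x\in\mathcal H$ and $i\in\mathcal N(x)$.

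Fix a small $c>0$. At the value $\phi_k(\bar x)+\ell^{-c}$, each summand in the equation for $\tilde\phi_k(x)$ has conditional mean at most $-c'\ell^{-c}$, by H2, H3(a) and tightness. The opposite inequality holds at $\phi_k(\bar x)-\ell^{-c}$. Hoeffding's inequality bounds the probability of a wrong sign by $\exp(-c''\ell^{1/2-2c})$. Monotonicity and a union bound over the $\ell$ values of $\bar x$ give the claim for $\tilde\phi$.

The same argument applies to $\tilde g$. Indeed, replacing $\tilde\beta$ by $\beta$ changes each summand by at most $\|\tilde\beta-\beta\|$, and $\mathrm E\{\omega(Z_i)\mid X_i\}$ is bounded below.

Finally, $f$ is uniformly Lipschitz and vanishes for $\|v\|>2\ln n$. Hence $\|f_i(x,\tilde\beta)-f(u_i,\epsilon_i)\|\le C\ell^{-c}\ln n$ for $i\in\mathcal N(x)$. By Hoeffding's inequality, the average of $f(u_i,\epsilon_i)$ over $\mathcal N(x)$ is within $\ell^{-1/8}$ of its conditional mean. This holds simultaneously for all $\bar x$ and all scales in a grid of mesh $1/\ell$ in $[\sigma_0/2,2\sigma_0]$. By H4, $f$ is Lipschitz in the scale, and by H2, $\mu$ is Hölder. Since $\ln n=\ell^{o(1)}$, decreasing $c$ completes the proof. ∎

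**Proof of Theorem 3.1.** Compute the pilot estimates from $(O_i)_{i\in I}$. They equal the actual ones when $I\cap\mathcal O=\emptyset$. Condition on $I$ and on these observations, assuming the bounds of Proposition 3.1 and $\tilde\sigma\in[\sigma_0/2,2\sigma_0]$.

Form a *reference sample* from the clean sample by replacing the observations in $I$ with fresh independent copies. It is i.i.d. and independent of the pilot estimates. It differs from the observed sample in at most $m'=m+\ell$ places, where $\ell=o(\sqrt n)$. Below, $T$ refers to the reference sample and $T^*$ to the observed one, with the same pilot estimates. Replacing the observations in $I$ changes the first sum in (5) by only $O(\ell/n)$.

Let $G=\Gamma\circ\Pi$. This map is bounded by $C\tau^2$ and is $C\tau$-Lipschitz. Write $T=T_1+T_2$, where

$$T_1(b)=\frac1n\sum_{i,j}P_{ij}\zeta_{ij}(b),\qquad \zeta_{ij}(b)=\Gamma'(\tilde\mu_j)f_i(X_j,b)-\Gamma(\tilde\mu_j),\qquad T_2(b)=\frac1n\sum_jn_jG(F_j(b)-\tilde\mu_j).$$

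By independence of $\epsilon$, we have $\mu(x)=(\mu_0,\mu_1,\mu_0\bar\psi,\mu_1\bar\psi)$ with $\bar\psi=\mathrm E\psi(\epsilon/\tilde\sigma)$. Thus $\Gamma(\mu(x))=0$, and

$$\zeta(x,v,e):=\Gamma'(\mu(x))f(v,e)=\lambda(v)\{\mu_0(x)W(v)-\mu_1(x)\}\{\psi(e/\tilde\sigma)-\bar\psi\}.$$

The variables $\zeta_i=\zeta(X_i,u_i,\epsilon_i)$ are centred given $X_i$. By tightness, $\mu_0\to1$ and $\mu_1\to\bar W$ uniformly on $\mathcal S$. With H4 and H5, this gives

$$\sup_{x\in\mathcal S,\,v,\,e}\|\zeta(x,v,e)-\lambda(v)\Psi(x,v,e)\|=o_{\mathbb P}(1). \tag{A.1}$$

By N2, $\rho^s=o(\delta_n)$ and $\rho$ is at most a negative power of $n$. Also $\ell^{-c}=o(\tau^2)$ for every $c>0$. If $x\in\mathcal S$ and $d(x,x')\le\rho$, then $d(x,\bar x')\le2\rho+\ell^{-c}$. Hence, for any observation with $X_i\in\mathcal S$ and any curve with $d_{ij}\le\rho$, Proposition 3.1 and H2 show that $\tilde\phi(X_j)$, $\tilde g(X_j)$ and $\tilde\mu_j$ are within $\tau^2$ of $\phi(X_i)$, $g(X_i)$ and $\mu(X_i)$. Consequently

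$$\|f_i(X_j,\beta)-f(u_i,\epsilon_i)\|+\|\tilde\mu_j-\mu(X_i)\|+\|\zeta_{ij}(\beta)-\zeta_i\|\le C\tau^2. \tag{A.2}$$

Pairs with $d_{ij}>\rho$ are negligible by Lemma A.1(a).

*(i) The reference sample.* By H1, N2 and Chernoff's inequality, with probability tending to one every $B(X_i,h)$ contains at least $c_0\ell/4$ curves. Condition on such curves. Lemma A.1(b) gives $\max\pi_{ij}\le C(\ln n)^2/\ell$, and (A.2) gives $\|\mathrm EF_j(\beta)-\tilde\mu_j\|\le C\tau^2$.

By Hoeffding's inequality, the probability that the projection is active for some $j$ at $b=\beta$ is at most

$$Cn\exp\{-c\tau^2\ell/(\ln n)^2\}\le n^{-2}.$$

Therefore $\mathrm ET(\beta)=n^{-1}\sum_jn_j\mathrm E\Gamma(F_j(\beta))+O(n^{-2})$.

Apply (2) to $F_j(\beta)$. The terms with $i=l$ vanish. In any other term, the factor containing $\lambda$ and $W$ depends only on $(u_i,u_l)$, while the factor containing $\psi$ depends only on $(\epsilon_i,\epsilon_l)$. The two factors are independent and antisymmetric in $(i,l)$. By H2, their means are $O(d_{il}^{\eta_1})$ and $O(d_{il}^{\eta_0})$. Since $\sum_jn_j=n$, we obtain

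$$\|\mathrm ET(\beta)\|\le C(\rho^s+n^{-2}).$$

Changing one pair $(u_i,\epsilon_i)$ changes $T_2(\beta)$ by at most $C\tau n^{-1}\sum_jn_j\pi_{ij}=C\tau/n$. By (A.2), it changes $T_1(\beta)-n^{-1}\sum_l\zeta_l$ by at most $C\tau^2/n$. The Efron–Stein inequality now yields $T(\beta)=n^{-1}\sum_i\zeta_i+o_{\mathbb P}(\delta_n)$.

Without conditioning on the curves, the variables $\zeta_i-\Psi(X_i,u_i,\epsilon_i)$ are i.i.d. and centred. Their second moment is $o_{\mathbb P}(1)$ by (A.1). Thus

$$T(\beta)=\frac1n\sum_i\Psi(X_i,u_i,\epsilon_i)+o_{\mathbb P}(\delta_n). \tag{A.3}$$

*(ii) The outliers.* This part is deterministic, so the dependence of the outliers on the sample plays no role. Use the labels of Lemma A.1(d). Since $f$ is bounded, a column $j$ present in both samples satisfies

$$|n_j^*-n_j|+n_j^*\|F_j^*-F_j\|\le C\sum_i|P^*_{ij}-P_{ij}| .$$

A column present in only one sample contributes at most $C\tau^2$ times its mass. Hence

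$$\|T_2^*(\beta)-T_2(\beta)\|\le C\tau m'(\ln n)^2/n=o(\delta_n).$$

For $T_1$, consider the rows. Both versions of a retained row sum to one, so its change is $\sum_j(P^*_{ij}-P_{ij})\{\zeta_{ij}(\beta)-\zeta_i\}$. By (A.2) and Lemma A.1(a),(d), these changes total at most $C\tau^2m'(\ln n)^2+Cn^{-2}=o(n\delta_n)$. The removed and inserted rows with indices in $I$ contribute $O(\ell)=o(n\delta_n)$.

A removed row with $i\in\mathcal O$ contributes $A\xi_i+o_{\mathbb P}(1)$ to $nT_1(\beta)$, uniformly in $i$, by (A.1) and (A.2). For the same reason, an inserted row with $X_i^*\in\mathcal S$ contributes $A\xi_i^*+o_{\mathbb P}(1)$ to $nT_1^*(\beta)$, with $\xi_i^*$ as stated in the theorem.

For any other inserted row, let $(v_{ij},e_{ij})$ be the argument of $f$ in $f_i(X_j^*,\beta)$. Since $\tilde\mu_j$ is within $\tau^2$ of $\mu(\bar X_j^*)$, (A.1) shows that the row contributes $A\xi_i^*+o_{\mathbb P}(1)$, where

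$$\xi_i^*=\sum_jP_{ij}^*\,\lambda(v_{ij})\,\mathrm{IF}(\bar X_j^*,v_{ij},e_{ij})\in\mathcal K .$$

Altogether,

$$T^*(\beta)-T(\beta)=\frac1nA\sum_{i\in\mathcal O}(\xi_i^*-\xi_i)+o_{\mathbb P}(\delta_n). \tag{A.4}$$

*(iii) Linearization.* Let $\mathcal B=\{b:\|b-\tilde\beta\|\le\tau\}$. The function $f_i(x,\cdot)$ vanishes unless $\|Z_i\|\le C\ln n$. So, even for outliers, its derivative is bounded by $C\ln n$ and is $C(\ln n)^2$-Lipschitz.

It follows that $T_2^*$ is Lipschitz with constant $C\tau\ln n\to0$. Moreover, uniformly on $\mathcal B$, Lemma A.1(d) gives

$$\|\nabla T_1^*(b)-\nabla T_1(\beta)\|\le C\tau(\ln n)^2+Cm'(\ln n)^3/n\to0 .$$

The argument leading to (A.2), applied to the derivative $\partial_ef$, shows that

$$\nabla T_1(\beta)=-\frac1n\sum_i\partial_e\zeta(X_i,u_i,\epsilon_i)Z_i^\top+O(\tau^2\ln n).$$

These summands are i.i.d. and $O(\ln n)$. Since $\mathrm E(\partial_e\zeta\mid X)=0$, their mean is

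$$\tilde\sigma^{-1}\mathrm E\big[\lambda(u)\{\mu_0(X)W(u)-\mu_1(X)\}\psi'(\epsilon/\tilde\sigma)u^\top\big].$$

This tends to $A$ by dominated convergence. In the second case of N1 we use that $\mu_1=0$.

Consequently, $b\mapsto b+A^{-1}T^*(b)$ has Lipschitz constant $o_{\mathbb P}(1)$ on $\mathcal B$. Also $\|\tilde\beta-\beta\|\le\tau^2$ and $T^*(\beta)=O_{\mathbb P}(\delta_n)=o_{\mathbb P}(\tau)$. With probability tending to one, the map is therefore a contraction of $\mathcal B$ into itself. Its fixed point is the unique zero of $T^*$ in $\mathcal B$, and hence equals $\hat\beta$. Thus

$$\hat\beta-\beta=A^{-1}T^*(\beta)+o_{\mathbb P}(\delta_n).$$

Now (A.3) and (A.4) give (5), and (6) follows. ∎

**Proof of Theorem 3.2.** The lower bounds follow the least favourable pair method of [10,13]. For the upper bounds, take $\tilde\sigma=1$ and the tuning of Remark 3.1.

*Approximation of scores.* Let $H(u,\epsilon)$ be bounded and odd in each argument, with $\mathrm E(H\Lambda)=w$. We claim that there are scores satisfying H4 and N1 for which $w^\top\mathrm{IF}$ is arbitrarily close to $H$ in $L^2$, and $\|w^\top\mathrm{IF}\|_\infty$ exceeds $\|H\|_\infty$ by arbitrarily little.

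Approximate $H$ in $L^2$ by continuous, compactly supported functions with the same bound. Approximate these uniformly by finite sums of products of smooth, compactly supported functions of $u$ and of $\epsilon$. Then take the odd part in each argument. This gives $H_k\to H$ in $L^2$ with $\limsup\|H_k\|_\infty\le\|H\|_\infty$. Since $\Lambda$ is integrable, $\mathrm E(H_k\Lambda)\to w$.

For odd scores, $\Psi=W\psi$, and integration by parts gives $A=\mathrm E(\Psi\Lambda^\top)$. By H3(b), a matrix multiple $\Psi_0$ of $\omega(u)u\arctan\epsilon$ satisfies $\mathrm E(\Psi_0\Lambda^\top)=I_p$. Fix $\vartheta$ with $w^\top\vartheta=1$, and set

$$\Psi=\vartheta H_k+(I_p-\vartheta w^\top)\Psi_0 .$$

Then $A\to I_p$ as $k\to\infty$, and $w^\top\Psi=H_k$. This proves the claim.

*Upper bound in (a).* Let $\varrho_M(t)=\frac12[t]_M^2+M(|t|-M)_+$ be Huber's loss. On the hyperplane $w^\top\vartheta=1$, define

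$$V(\vartheta)=\max_{M\ge0}\{\mathrm E\varrho_M(\Lambda_\vartheta)-2rM/a\}.$$

The derivative in $M$ is $\mathrm E(|\Lambda_\vartheta|-M)_+-2r/a$. So the maximizer is $M(\vartheta)$, it is unique, and $V(\vartheta)=\frac12\mathrm E[\Lambda_\vartheta]^2_{M(\vartheta)}$.

The function $V$ is convex and coercive. By Danskin's theorem it is differentiable, with gradient $\mathrm E\{[\Lambda_\vartheta]_{M(\vartheta)}\Lambda\}$. Fix a minimizer $\vartheta$ and put $M=M(\vartheta)$. The first-order condition reads

$$\mathrm E\{[\Lambda_\vartheta]_M\Lambda\}=\kappa w,\qquad \kappa=\mathrm E\{[\Lambda_\vartheta]_M\Lambda_\vartheta\}=\varsigma^2+2rM/a .$$

Apply the claim to $H=[\Lambda_\vartheta]_M/\kappa$. By (6) and the central limit theorem, both error probabilities are asymptotically bounded by numbers arbitrarily close to

$$\Phi\Big(-\frac{a-2rM/\kappa}{\varsigma/\kappa}\Big)=\Phi(-a\varsigma).$$

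*Lower bound in (a).* Let $P_t$ be the law of one observation when $g=0$, $\phi=0$ and $\beta=t\vartheta$. By N3 and dominated convergence,

$$\|P_t-(1+t\Lambda_\vartheta)P_0\|_1=o(t). \tag{A.5}$$

Take $t=a/\sqrt n$ and $M'>M$. By symmetry, $Q_\pm=(1\pm t[\Lambda_\vartheta]_{M'})P_0$ are probability measures. By (A.5),

$$\sqrt n\,\mathrm{TV}(P_{\pm t},Q_\pm)\to\tfrac a2\,\mathrm E(|\Lambda_\vartheta|-M')_+<r .$$

Couple each observation maximally with a draw from $Q_\pm$. The number of disagreements is binomial, and it is at most $m$ with probability tending to one. The adversary can therefore produce a sample whose law is within $o(1)$ of $Q_\pm^{\otimes n}$ in total variation.

Put $\varsigma'^2=\mathrm E[\Lambda_\vartheta]^2_{M'}$. The log-likelihood ratio of $Q_+^{\otimes n}$ to $Q_-^{\otimes n}$ is $2t\sum_i[\Lambda_{\vartheta,i}]_{M'}+O(nt^3)$. Under the two laws it converges to $N(\pm2a^2\varsigma'^2,4a^2\varsigma'^2)$. Applying the Neyman–Pearson lemma to the sign of $\hat\theta$ gives $\liminf\mathcal R_n(t)\ge\Phi(-a\varsigma')$. Now let $M'\downarrow M$.

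*Part (b).* The functional $\Lambda_\vartheta\mapsto\kappa_0w^\top\vartheta$ has norm at most one on a subspace of $L^1$. By the Hahn–Banach theorem, there is $H$ with $|H|\le1/\kappa_0$ and $\mathrm E(H\Lambda)=w$. Taking odd parts preserves both properties. The claim and (6) then give $\mathcal R_n(am/n)\to0$ for $a>2/\kappa_0$.

If $a<2/\kappa_0$, take $\vartheta$ attaining $\kappa_0$ and $t=am/n$. By (A.5), $(n/m)\mathrm{TV}(P_{\pm t},P_0)\to a\kappa_0/2<1$. Under both parameters, the adversary can produce a sample within $o(1)$ of $P_0^{\otimes n}$. Hence $\liminf\mathcal R_n(t)\ge1/2$. ∎

**Proof of Proposition 3.2.** We use moment matching as in Shen et al. [18], and weights whose squares sum to one as in Aronow and Lopatto [2].

Pass to a subsequence on which $n\delta_n^{D/s}\le C$ and $m/\sqrt n\to r\in[0,\infty]$. Let $h=\varepsilon\delta_n^{1/s}$ with $0<\varepsilon<1$, so that $nh^D\le C\varepsilon^D$. The constants below do not depend on $\varepsilon$.

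Let $(x_k)$ be a maximal $h$-separated subset of $\mathcal S$. Put

$$b_k(x)=\{2-d(x,x_k)/h\}_+,\qquad \chi_k=b_k\Big/\Big(\sum_lb_l^2\Big)^{1/2}.$$

On $\mathcal S$ the denominator is at least one. By the two small-ball bounds, only boundedly many $b_k$ are nonzero at any point.

Choose $N$ with $(N+1)\min(\eta_0,\eta_1)>D$. Let $\gamma_k$ be i.i.d. bounded variables whose first $N$ moments are those of $N(0,1)$; Gauss–Hermite quadrature provides such a law. Then $\Xi=\sum_k\gamma_k\chi_k$ is bounded, and $|\Xi(x)-\Xi(x')|\le C\min\{1,d(x,x')/h\}$.

Put $\alpha_j=\theta h^{\eta_j}$ and $t=\alpha_0\alpha_1/(1+\alpha_1^2)\sim\theta^2\varepsilon^s\delta_n$. Consider the two priors

$$\beta_1=\pm t,\qquad \phi_1=\alpha_1\Xi,\qquad g=\mp\alpha_0\Xi,$$

with all other coordinates zero. For a small fixed $\theta$, they satisfy H2.

Replace the $\gamma_k$, one at a time, by standard normal variables. Given the curves and the other coefficients, $(Z_{i1},Y_i\mp tZ_{i1})_{i\le n}$ is a standard normal vector shifted by a constant plus $\gamma_kv_k$. Here $\|v_k\|^2\le(\alpha_0^2+\alpha_1^2)N_k$, where $N_k$ counts the curves in $B(x_k,2h)$.

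Taylor's formula for the normal density, in $L^1$, bounds the total variation cost of one replacement by $C\|v_k\|^{N+1}$. Each $N_k$ is binomial with bounded mean, and $\sum_k\mathrm EN_k\le Cn$. The total cost is therefore at most $Cn(\alpha_0+\alpha_1)^{N+1}=o(1)$.

With normal coefficients, condition on the curves and let $R_{ij}=\sum_k\chi_k(X_i)\chi_k(X_j)$. Then $R_{ii}=1$, $|R_{ij}|\le1$, and $R_{ij}=0$ when $d_{ij}>4h$. Under both priors, $\mathbf z=(Z_{i1})_{i\le n}$ has law $N(0,\Omega)$ with $\Omega=I_n+\alpha_1^2R$. Gaussian conditioning shows that the response vector has the representation

$$\pm\Delta+U+\boldsymbol\epsilon,\qquad \Delta=(t\Omega-\alpha_0\alpha_1R)\Omega^{-1}\mathbf z=t(I_n-R)\Omega^{-1}\mathbf z .$$

Here $\boldsymbol\epsilon$ is standard normal, $U$ is centred normal with the same law for both signs, and $\mathbf z,U,\boldsymbol\epsilon$ are independent.

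Let $L_i$ be the number of other curves within $4h$ of $X_i$. Since $\Omega\ge I_n$, the conditional second moment of $\Delta_i$ is at most $t^2L_i$. As $\sqrt{L_i}\le L_i$ and $\mathrm EL_i\le C\varepsilon^D$,

$$\mathrm E\|\Delta\|\le Ct\sqrt n\,\varepsilon^{D/2},\qquad \mathrm E\sum_i|\Delta_i|\le Ctn\,\varepsilon^D. \tag{A.6}$$

Now suppose that (8) holds.

If $r<\infty$, then $t\sqrt n\to a=\theta^2\varepsilon^s(1+r)$. By (A.6), the two mixtures are within $Ca\varepsilon^{D/2}+o(1)$ in total variation. By (8) with no outliers, their probabilities of $\{\hat\theta>0\}$ differ in the limit by $2\Phi(a/\|H\|_2)-1$, interpreted as $1$ if $\|H\|_2=0$. This is impossible for small $\varepsilon$.

If $r=\infty$, couple $\mathbf z$ and $U$ identically, and couple the responses coordinate by coordinate. The $i$th responses then differ with conditional probability at most $|\Delta_i|$. By (A.6), the two original mixtures have a coupling with at most $m''=4Ctn\varepsilon^D$ disagreements, with probability at least $3/4-o(1)$. For small $\varepsilon$ we have $m''\le m$ and $C_*m''/n\le t/2$.

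Under the plus prior, let the adversary substitute the coupled sample whenever it differs in at most $m''$ places. Then (8) gives $\hat\theta\ge t/2-o_{\mathbb P}(t)$. On the clean sample from the minus prior, it gives $\hat\theta=-t+o_{\mathbb P}(t)$. These two samples coincide with probability at least $3/4-o(1)$, a contradiction. ∎
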